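# The Critical Batch Size of Randomized Game-Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the search of a game tree can be batched. On a complete $d$-ary tree of height $n$, the best sequential randomized algorithm evaluates $\Theta(\lambda^n)$ leaves, where $\lambda$ is the Saks–Wigderson constant. Batches of size $p$ were known to give a speedup of order $p$ when $p$ is polynomial in $n$. We prove that such a speedup is possible **if and only if $\log p=O(\log^3 n)$**. For every larger $p$, we determine the loss up to a constant factor in its exponent. The upper bound comes from a new zero-error algorithm. The lower bound holds for all bounded-error algorithms and extends to best-action identification with noisy leaves.

## 1 Introduction

We study the search of a two-player game tree whose leaves are evaluated in *batches of size $p$*. This is the natural cost model when leaves are scored by a value network on an accelerator. Pruning, however, relies on earlier answers, so a large batch may contain leaves that a sequential search would have skipped. Our objective is to find the largest batch size at which this waste costs only a constant factor.

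For multi-armed bandits, logarithmically many batches suffice for nearly optimal pure exploration (Karnin et al., 2013). For deep trees, the sequential case is well understood. With $N=d^n$ leaves, randomized alpha-beta search makes $\Theta(\lambda^n)$ queries, and this is optimal (Snir, 1985; Saks and Wigderson, 1986; Santha, 1995). For binary trees, $\lambda^n=N^{0.7537\ldots}$.

Karp and Zhang (1998) obtained linear speedup for $p$ polynomial in $n$. The lower bound $\Omega(\sqrt{N/p})$ of Carolan et al. (2024) excludes linear speedup on binary trees for $p\ge N^{0.51}$. To our knowledge, the range between $\operatorname{polylog}N$ and this power of $N$ was open.

We introduce *Speculative Alpha-Beta* (SAB; Section 3) and prove a matching lower bound (Section 4). Up to constant factors, the optimal number of batches is

$$
\frac{\lambda^n}{p}\cdot p^{\Theta(1/L^3)},\qquad L:=1+\log\frac{\log N}{\log p}.
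$$

Thus *linear speedup extends beyond every polynomial in the height, but ends at $\exp(\Theta(\log^3n))$*. For example, batches of size $n^{\log n}$ lose only a constant factor, whereas batches of size $N^{0.01}$ lose a power of $N$.

## 2 Preliminary

**Game-tree evaluation.** Fix $d\ge2$. All constants depend only on $d$, and logarithms are natural. The input assigns a bit to each leaf of a complete $d$-ary tree of height $n$. The value $\operatorname{val}(v)$ of an internal node is the NOR of its children. This is a win/loss MAX/MIN tree in which value 1 means that the player to move loses. We write $h(v)$ for the height of $v$.

In round $t$, an algorithm queries a set $Q_t$ of leaves, chosen using earlier answers. It uses $T$ rounds and $W=\sum_t|Q_t|$ queries. Let $R(n,p)$ be the least worst-case value of $\mathbb ET$ among randomized algorithms with $|Q_t|\le p$ that return the root value with probability at least $2/3$ on every input.

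**Randomized Alpha-Beta (RAB)** evaluates the children of a node recursively in uniformly random order, and stops at the first child of value 1. Define

$$
\lambda=\frac{d-1+\sqrt{d^2+14d+1}}4,\quad a_0=1,\quad a_1=\frac d\lambda\in[1,2],\quad \Lambda(v)=a_{\operatorname{val}(v)}\lambda^{h(v)}.
$$

Then $\lambda^2>d$, and

$$
d=\lambda a_1,\qquad a_1+\tfrac{d-1}2=\lambda a_0. \tag{1}
$$

**Hard distribution.** Each internal node independently picks a uniformly random *special* child. The special child receives the complement of its parent's value, and the other children receive 0. We write $\mathbb P_b$ for this law when the root has value $b$.

The *needle* of $v$ is the leaf reached from $v$ by following special children. Every other leaf below $v$ is determined by the picks in the subtree of $v$, regardless of $\operatorname{val}(v)$.

A *policy* is a finite deterministic batch decision tree that never repeats a query. It may use empty batches and need not produce an answer. Its probability of querying the root's needle is the same under $\mathbb P_0$ and $\mathbb P_1$.

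## 3 A Batch Alpha-Beta Algorithm

We first find a branch that is rarely pruned (Section 3.1), and then evaluate part of it early (Section 3.2).

### 3.1 A rarely pruned branch

Address nodes by words over $\{1,\dots,d\}$, using the random orders of RAB. Fix a large integer $k$ and set $m=4k+1$. Call an input *regular* if no node of depth less than $m$ has two children of value 1. Let

$$
M(x)=\begin{pmatrix}x&1\\ d&0\end{pmatrix},
$$

with rows and columns indexed by $0,1$. Consider a regular input and a visited node of value $b$ and depth less than $m$. Its $i$-th child is visited and has value $b'$ with probability $M(d-i)_{bb'}/d$. Moreover,

$$
\bigl(M(d-1)M(0)\bigr)^k=d^k\begin{pmatrix}1&k'\\0&1\end{pmatrix},\qquad k'=\frac{k(d-1)}d\ge\frac k2.
$$

Consider the nodes

$$
y=(1d)^k1,\qquad z=(1d)^k2,\qquad u=y(1d)^k,
$$

and let $U$ be the event that RAB visits $u$. On $U$, the node $z$ is visited later exactly when $\operatorname{val}(y)=0$.

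Multiplying the matrices gives the odds of $\operatorname{val}(y)=0$ given $U$. They are $(d-1+dk')(1+k'):1$ if the root has value 0, and infinite if it has value 1. Hence, on regular inputs,

$$
\mathbb P(U,\operatorname{val}(y)=1)\le\frac2{k^2}\,\mathbb P(U,\operatorname{val}(y)=0),\qquad \mathbb P(U,\operatorname{val}(y)=0)\ge d^{-m}. \tag{2}
$$

### 3.2 SAB: Speculative Alpha-Beta

Let $J$ be a constant multiple of $k$, large enough that

$$
J\ge m+k,\qquad \tfrac12\lambda^J(d\lambda)^{-m}\ge2\lambda^k,\qquad d^{\lfloor (J-m)/2\rfloor}\ge(e\lambda)^{2k}. \tag{3}
$$

Set $g=\frac12d^{-m}\lambda^{-J}$ and $B=\lfloor k/(2g)\rfloor$. Let $u'=z1\cdots1$ be the first descendant of $z$ at depth $J-k$.

> **Algorithm 1: $\mathrm{SAB}_i$, for a tree of height $iJ$**
>
> 1. If $i=0$, query the leaf and return its value.
> 2. Run RAB on the top $J$ levels, evaluating visited nodes of depth $J$ by $\mathrm{SAB}_{i-1}$, with the following two changes.
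> 3. On reaching $u$, also start evaluating $u'$. For this, put $i'=\max\{i-B,0\}$ and run RAB from $u'$ down to height $i'J$, calling $\mathrm{SAB}_{i'}$ there. Merge the batches of the two evaluations, and wait for both.
> 4. On reaching $u'$, reuse its value if it is known.

All calls use independent randomness, and the algorithm never errs. The speculative call is slower than the main one, but it wastes fewer queries. That saving pays for the chance that $u'$ is pruned. Batches larger than $p$ will be split afterwards.

## 4 Optimal Number of Batches

**Theorem 1.** *There are constants $\gamma_1,\gamma_2>0$ such that, for all $n\ge1$ and $2\le p\le N$,*

$$
\gamma_1\frac{\lambda^n}p\,p^{\gamma_1/L^3}\le R(n,p)\le\gamma_2\frac{\lambda^n}p\,p^{\gamma_2/L^3}.
$$

*The upper bound is attained with zero error. In particular, $R(n,p)=O(\lambda^n/p)$ if and only if $\log p=O(\log^3n)$.*

**Proof sketch.** SAB gains a factor $e^{\Theta(k)}$ in time for each factor $1+O(k^{-2})$ in queries, and the height allows $k=\Theta(L)$. For the lower bound, we charge $|Q|^{1-\varepsilon}$ for a batch $Q$. Across $\ell$ levels, the resulting discount is essentially $O(\varepsilon\ell)$ times the work spread over different subtrees. We show that an $\Omega(\ell^{-2})$ fraction of that work is wasted. The discount is therefore of almost no use when $\varepsilon$ is a small multiple of $\ell^{-3}$.

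*Proof.* We use Lemmas 1 and 2 below, and the identity $n=e^{L-1}\log p/\log d$.

**Upper bound.** Take $k=\lfloor\gamma_3L\rfloor$ for a small constant $\gamma_3$. If $k$ is too small for Lemma 1, then $L=O(1)$, and sequential RAB suffices when $\gamma_2$ is large.

Otherwise, put $i=\lceil g^{-1}\log p\rceil$. Then $iJ\le e^{O(k)}\log p\le n$ and $i/B=O((\log p)/k)$. Run RAB down to height $iJ$ and call $\mathrm{SAB}_i$ there. RAB makes at most $2\lambda^{n-iJ}$ calls in expectation, so Lemma 1 gives

$$
\mathbb ET=O(\lambda^n/p),\qquad \mathbb EW=O(\lambda^n)\,p^{O(1/k^3)}.
$$

Splitting the batches into pieces of size at most $p$ gives at most $T+W/p$ rounds.

**Lower bound.** Couple $\mathbb P_0$ and $\mathbb P_1$ by using the same picks. The two inputs differ only at the root's needle. An algorithm with error at most $1/3$ must therefore query this needle with probability at least $1/3$. Apply Lemma 2 for each random seed and average. For large $\ell$, this gives

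$$
p^{1-\varepsilon}\,\mathbb E_bT\ge\tfrac1{12}\lambda^n\exp(-2ne^{-\gamma\ell}).
$$

Choose an even $\ell=\Theta(L)$ with a large enough constant. Then $2ne^{-\gamma\ell}\le\frac\varepsilon2\log p$, so $\mathbb E_bT\ge\frac1{12}\lambda^np^{-1+\varepsilon/2}$.

Finally, $\log p=O(L^3)$ is equivalent to $\log p=O(\log^3n)$. ∎

**Lemma 1.** *For all sufficiently large $k$, all $i$, and every input, $\mathrm{SAB}_i$ satisfies*

$$
\mathbb EW\le\Lambda(\mathrm{root})\,(1+4/k^2)^{\lceil i/B\rceil},\qquad \mathbb ET\le\Lambda(\mathrm{root})\,(1-g)^i.
$$

**Lemma 2.** *There is a constant $\gamma>0$ with the following property. Let $\ell$ be even and sufficiently large, and put $\varepsilon=\gamma/\ell^3$. For every $n$, every policy, and $b\in\{0,1\}$,*

$$
\mathbb E_b\sum_t|Q_t|^{1-\varepsilon}\ge\tfrac14(1-e^{-\gamma\ell})^n\lambda^n\,\mathbb P_b(\text{the root's needle is queried}).
$$

The proofs are in Appendices A and B.

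**Remark 1.** Variable batch sizes do not remove the obstruction. Hölder's inequality gives $\mathbb E\sum_t|Q_t|^{1-\varepsilon}\le(\mathbb ET)^\varepsilon(\mathbb EW)^{1-\varepsilon}$. Take $\ell=\Theta(\log n)$ in Lemma 2. For $K\ge1$, a bounded-error algorithm making at most $K\lambda^n$ expected queries then needs $\lambda^n(24K)^{-O(\log^3n)}$ expected rounds.

**Remark 2.** The lower bound holds on average over a distribution known to the algorithm. It also applies to real-valued minimax trees, which include the Boolean ones.

### 4.1 Discussion on noisy leaves

Consider a MAX/MIN tree whose leaves give Bernoulli rewards with mean $1/4$ or $3/4$. A batch consists of $p$ samples, with repetitions allowed. The learner must return an optimal root action with probability at least $2/3$.

**Corollary 1.** *The lower bound of Theorem 1 holds for this problem, and the upper bound holds with an extra factor $O(n)$. When $\log p\ge\log^4n$, both hold as stated, with different constants.*

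*Proof.* Exact queries can simulate noisy samples. Under $\mathbb P_0$, the root's special child is the only optimal action. If no needle of a child of the root is queried, the answer is correct with probability $1/d$. Some such needle is therefore queried with probability at least $1/3$. The first batch containing one does not depend on the root's pick, so the root's needle is queried with probability at least $1/(3d)$. Now apply Lemma 2 as before.

For the upper bound, replace each query by a majority vote of $O(n)$ samples. All votes are correct with probability at least $2/3$. The votes always define a Boolean input, so the bound on rounds applies. The algorithm finds a winning move whenever one exists. Finally, $n\le p^{O(1/L^3)}$ when $\log p\ge\log^4n$. ∎

## 5 Related Work

**Sequential game-tree evaluation.** RAB and its analysis are due to Snir (1985) and Saks and Wigderson (1986), whose hard inputs we use. Santha (1995) extended the lower bound to bounded error. Lemma 3 below refines this sequential bound by keeping its remainder terms. Measuring progress by a hidden pivotal leaf follows Jayram et al. (2003).

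**Parallel game-tree evaluation.** The closest work is Karp and Zhang (1998), which includes an analysis by Harting for polynomially many processors; see also Althöfer (1993). Their guarantee compares with left-to-right search on each input. Random reordering turns it into $R(n,p)=O(\lambda^n/p)$ for polynomial $p$. SAB borrows their idea of giving speculative branches a less parallel search. Its further gain comes from speculating only where (2) applies.

Broder et al. (1991) studied obstacles to polylogarithmic-time evaluation of game trees. Carolan et al. (2024) proved their $\Omega(\sqrt{N/p})$ bound for all read-once formulas, even against quantum algorithms.

**Batched pure exploration.** Jun et al. (2016) and Agarwal et al. (2017) studied batched identification of the best arms. Garivier et al. (2016), Kaufmann and Koolen (2017), and Li et al. (2026) studied sequential action identification in game trees. Corollary 1 shows that, at constant confidence, deep trees require exponentially more batches than bandits with equally many arms.

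## 6 Limitation and Future Work

Our results are asymptotic in $n$ for fixed $d$, and we do not identify the constant in the exponent. The constants in SAB are too large for direct use in game programs. Its guarantee concerns Boolean trees and compares with the worst-case sequential cost, rather than the cost on each input. Trees with informative move ordering or intermediate value estimates may permit larger batches.

## 7 Conclusion

We determined the batch complexity of randomized game-tree evaluation, up to a constant factor in the exponent of the overhead. Linear speedup is possible exactly for batch sizes $\exp(O(\log^3n))$. Any search with nearly optimal query complexity must therefore be almost entirely sequential.

## Appendix A: Proof of Lemma 1

**Facts about RAB.** Run RAB on any input of height $j$, and let $Z$ be the sum of $a_{\operatorname{val}}$ over visited leaves. Reveal the orders level by level.

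A node with $r\ge1$ children of value 1 visits one of them and, on average, $(d-r)/(r+1)$ others. By (1), the sum of $\Lambda$ over the visited nodes of a level is a supermartingale. Thus $\mathbb EZ\le\Lambda(\mathrm{root})$. A visited node $v$ with $r\ge2$ causes an expected decrease of at least $\lambda^{h(v)-1}/2$.

Every visited node of height at least two has at least $d$ visited grandchildren, so $Z\ge d^{\lfloor j/2\rfloor}$. Orders in disjoint subtrees are independent. Grouping pairs of leaves by their lowest common ancestor therefore gives

$$
\mathbb EZ^2\le\sum_{s\le j}O(\lambda^s\lambda^{2(j-s)})\le K_0\lambda^{2j}
$$

for a constant $K_0\ge1$. Put $K=4K_0$. Suppose leaves are evaluated by independent calls whose times have mean at most $a_{\operatorname{val}}$ and second moment at most $K$. The total time then has second moment at most

$$
\mathbb EZ^2+K\,\mathbb EZ\le K_0\lambda^{2j}+2K\lambda^j. \tag{4}
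$$

**Induction.** We prove the lemma together with the bound $\mathbb ET^2\le K\lambda^{2iJ}(1-g)^{2i}$. The case $i=0$ is immediate.

For $i\ge1$, let $b$ be the root value and put $P_{b'}=\mathbb P(U,\operatorname{val}(y)=b')$. Let $\bar Z$ be the weighted count $Z$ for the top $J$ levels, with the contribution of $u'$, if visited, replaced by $a_{\operatorname{val}(u')}\lambda^k$.

Stopping the supermartingale at $u'$ gives $\mathbb E\bar Z\le a_b\lambda^J$. A node at depth $s$ is visited with probability at least $d^{-s}$. Hence (3) gives

$$
\mathbb E\bar Z\le a_b\lambda^J-2\lambda^k\quad\text{on irregular inputs}. \tag{5}
$$

**Queries.** Put $\delta=4/k^2$ and measure queries in units of $\lambda^{(i-1)J}(1+\delta)^{\lceil i/B\rceil}$. Since $\lceil i'/B\rceil=\lceil i/B\rceil-1$, the speculative call costs at most $a_{\operatorname{val}(u')}\lambda^k/(1+\delta)$ in expectation. When $\operatorname{val}(y)=0$, it replaces the contribution of $u'$. Therefore

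$$
\mathbb EW\le\mathbb E\bar Z+\frac{\lambda^k}{1+\delta}(2P_1-\delta P_0)\le a_b\lambda^J,
$$

by (2) for regular inputs and by (5) otherwise.

**Rounds.** Measure time in units of $\lambda^{(i-1)J}(1-g)^{i-1}$. Condition on the orders in the top $J$ levels outside the subtree of $u'$, and suppose that $U$ holds. Let $t_u,t_{u'}$ be the independent durations of the two concurrent evaluations. Let $Z_u$ be the part of $\bar Z$ below $u$.

We have $\mathbb Et_u\le Z_u$ and $\operatorname{Var}t_u\le KZ_u$. Since $(1-g)^{-B}\le e^k$, (4) and (3) give

$$
\mathbb Et_{u'}^2\le3K(e\lambda)^{2k}\le3KZ_u.
$$

Put $\Delta=t_u-\mathbb Et_u$. The inequality $(x-Z_u)_+\le x^2/(4Z_u)$ gives

$$
\max\{t_u,t_{u'}\}\le Z_u+\Delta+\frac{(t_{u'}-\Delta)^2}{4Z_u}.
$$

The right side has expectation at most $Z_u+K$. Removing the conditioning,

$$
\mathbb ET\le\mathbb E\bar Z-\lambda^kP_0+K(P_0+P_1).
$$

For large $k$, (2) or (5) bounds this by $a_b\lambda^J-d^{-m}\le a_b\lambda^J(1-g)$.

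Finally, $T$ is at most the time of the main calls plus that of the speculative call. By (4), for large $k$,

$$
\mathbb ET^2\le2\bigl(K_0\lambda^{2J}+2K\lambda^J+3K(e\lambda)^{2k}\bigr)\le K\lambda^{2J}(1-g)^2.\qquad ∎
$$

## Appendix B: Proof of Lemma 2

### B.1 Notation

Fix a policy on a tree of height $h$, and work under $\mathbb P_b$. The integer $\ell$ is even and sufficiently large. Factors polynomial in $\ell$ are absorbed into $e^{-\Omega(\ell)}$.

Let $\tau_v$ be the round in which the needle of $v$ is queried, or $\infty$ if it never is. We say that $v$ is *hit* in that round. We use two principles throughout.

- **Restriction.** Fixing the picks outside the subtree of $v$ fixes $\operatorname{val}(v)$ and all outside leaves. The policy then induces a policy on that subtree, whose law is $\mathbb P_{\operatorname{val}(v)}$.
- **Swapping.** Changing a special child from $y$ to $z$ can change the input only at the needles of $y$ and $z$. The two runs issue the same batches up to and including the first batch containing either needle.

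Define the *deadline* $T_v$ as the minimum of $T$ and the times $\tau_z$, over all value-1 siblings $z$ of $v$ or of its ancestors. For $h(v)\ge2$, define $T_v'\le T_v$ in the same way, replacing $\tau_z$ by the first round $o_z$ in which a grandchild of $z$ is hit. After restriction to $v$, stopping at either deadline gives a policy.

Let $c$ be a monotone cost on sets of leaves of a tree of height $h_0$, with $c(\emptyset)=0$. Call $c$ *adequate* if every policy on that tree satisfies, for both root values,

$$
\mathbb E\sum_tc(Q_t)\ge\Lambda(\mathrm{root})\,\mathbb P(\tau_{\mathrm{root}}\le T).
$$

In B.2–B.5, fix an adequate cost and put $H=h-h_0\ge0$. For $v$ of depth at most $H$, let $c_v(t)$ be the sum of the costs of round $t$ in the height-$h_0$ subtrees below $v$. Put $C_v(t)=\sum_{s\le t}c_v(s)$ and $C=C_{\mathrm{root}}(T)$. The *slack* is

$$
S=\mathbb EC-\Lambda(\mathrm{root})\,\mathbb P(\tau_{\mathrm{root}}\le T).
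$$

With sums over the nodes of depth $j$, define

$$
V_j=\mathbb E\sum_v\Lambda(v)\mathbf 1\{\tau_v\le T_v\},\quad X_j=\mathbb E\sum_v\bigl(C_v(T)-C_v(T_v)\bigr),\quad S_j=\mathbb EC-X_j-V_j.
$$

Thus $S_j$ is the expected total slack of the restricted policies at depth $j$, stopped at their deadlines. Define $V_j'$ and $X_j'$ using $T_v'$.

### B.2 What the slack pays for

An *incident* occurs at $v$ if at least one of the following holds.

1. The node $v$ has value 0, and some child is hit by $T_v$, but $v$ is not.
2. The node $v$ has value 0, and a non-special child is hit in round $\tau_v\le T_v$.
3. By the deadline of its parent, a child of $v$ is hit, but neither $v$ nor any sibling is hit.

Let $I$ be the expected sum of $\lambda^{h(v)}$ over the nodes of depth less than $H$ at which an incident occurs.

Let $G_j(y)$ be the event that no node $j$ levels below $y$ is hit by $T_y$. A hit internal node has a hit child. Hence, on $G_j(y)$, no node at most $j$ levels below $y$ is hit by $T_y$, and all these nodes have deadline $T_y$. This gives the following observation.

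> **(★)** If $\operatorname{val}(y)=0$, $G_j(y)$ holds, and $G_{j+1}(y)$ fails, then an incident occurs $j$ levels below $y$.

**Lemma 3.** *For $j\le H$, we have $S_j\ge0$ and $S_j+X_j\le S$. Moreover, $I=O(S)$, and $X_j'=O(S)$ for $j\le H-2$.*

*Proof.* Restrict to a node $v$ of depth $j<H$, stop at $T_v$, and fix the picks in its children's subtrees. Consider the run in which all children have value 0. Suppose that $r$ children are hit in this run, and that $s$ unordered pairs of them are hit simultaneously. Over the pick of $v$, the probability that $v$ is hit is $r/d$.

If $\operatorname{val}(v)=1$, the children contribute $r\lambda^{h(v)-1}=\Lambda(v)r/d$ to $V_{j+1}$.

If $\operatorname{val}(v)=0$, the actual run agrees with this run until the special child is hit. The expected contribution, divided by $\lambda^{h(v)-1}$, is

$$
\frac1d\left(a_1r+\binom r2+r(d-r)+s\right)=\frac{\lambda r}d+\frac{r(d-r)}{2d}+\frac sd.
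$$

Incidents of types 1 and 2 have probabilities at most $r(d-r)/d$ and $2s/d$. Hence $V_{j+1}-V_j$ is at least $\frac12\lambda^{h-j-1}$ times the expected number of these incidents at depth $j$.

Adequacy gives $V_H\le\mathbb EC$. Thus $S=\mathbb EC-V_0\ge0$ and $S_j+X_j\le S$. Applying $S\ge0$ to the restricted policies gives $S_j\ge0$.

By swapping, an incident of type 3 at $v$ does not depend on the parent's pick. With conditional probability at least $1/2$, the node $v$ is non-special, and the incident is then also of type 1. Summing over depths proves $I=O(S)$.

Now repeat the one-step calculation with $v$ stopped at $T_v'$. A child $y$ counted in that calculation is missing from $V'_{j+1}$ only if it has a value-1 sibling $z$ with

$$
o_z<\tau_y\le\min\{\tau_z,T_v\}.
$$

Swap the special child from $z$ to $y$. In the new run, $z$ has value 0 and has a grandchild hit by $T_z=\tau_y$. Either $\tau_z=\tau_y$, which is an incident at $v$, or (★) gives an incident at $z$ or at a child of $z$.

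Each incident is charged by $O(1)$ triples $(v,y,z)$ of comparable height. Thus $V_j'\ge V_0-O(I)$. The policies stopped at $T_v'$ have nonnegative slack, so $X_j'\le\mathbb EC-V_j'=O(S)$. ∎

### B.3 The cost of unfinished work

For a node $x$ of depth at most $H$, condition on its value and on the answers in its subtree through round $t$. Let $q_x(t)$ be the conditional probability that $x$ has been hit. Define

$$
Y_x(t)=\max\ \mathbb E\bigl[\Lambda(x)\mathbf 1\{x\text{ has been hit at the end}\}-\text{additional cost}\bigr],
$$

where the maximum is over continuation policies in that subtree. Lemma 3 gives $Y_x(0)=0$. Also, $\Lambda(x)q_x(t)\le Y_x(t)\le\Lambda(x)$.

Let $e_x(t)$ be the conditional expected increase of $Y_x$ in round $t$. Then

$$
0\le e_x(t)\le c_x(t).
$$

The upper bound holds because a continuation may start with this batch. The lower bound holds because any continuation remains available afterwards, with known leaves omitted at no greater cost. Put

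$$
\sigma_x(t)=\sum_{s\le t}\bigl(c_x(s)-e_x(s)\bigr)+\bigl(Y_x(t)-\Lambda(x)q_x(t)\bigr).
$$

Both parts are nonnegative. By optional stopping, the variables $\sigma_x(T_x)$ at depth $j$ have total expectation $S_j$.

Call $y$ *lost* if it has value 0 and either $\tau_y>T_y$, or $\tau_y=\tau_z\le T_y$ for a value-1 sibling $z$.

**Lemma 4.** *Suppose $i:=H-2\ell\ge0$. Let $D$ be the expected sum of $C_u(T)$ over those $u$ of depth $i+\ell$ that lie in the subtree of a lost node of depth greater than $i$. Then*

$$
D\le O(\ell)S+e^{-\Omega(\ell)}\mathbb EC.
$$

*Proof.* **One node.** Fix $y$ of depth in $(i,i+\ell]$ and $0\le j\le\ell$. Let $x$ range over the nodes $j$ levels below $y$, and condition on all picks outside their subtrees. Given the answers, these subtrees remain independent. Put

$$
\mu=2\lambda^{h(y)-j},\quad A=\sum_x\sum_{t\le T_y}e_x(t),\quad Y=\sum_xY_x(T_y),\quad q=\sum_xq_x(T_y),\quad\sigma=\sum_x\sigma_x(T_y).
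$$

Then $\mu\,\mathbb Eq/2\le\mathbb EY=\mathbb EA\le\mathbb EC_y(T_y)$. With $\Xi=(A-2Y)/(2\mu)$, we have

$$
C_y(T_y)\le2\sigma+2\mu q+2\mu\Xi. \tag{6}
$$

Since $1-v-w\le(1-v)e^{-w}$ for $v\in[0,1]$ and $w\ge0$, the process

$$
\prod_x\left(1-\frac{Y_x(t)}{2\mu}\right)\exp\left(\sum_{s\le t}\frac{e_x(s)}{2\mu}\right)
$$

is a supermartingale. As $1-v\ge e^{-2v}$ on $[0,1/2]$, we obtain $\mathbb Ee^\Xi\le1$. Also, given the answers, $G_j(y)$ has probability $\prod_x(1-q_x(T_y))\le e^{-q}$. We draw two conclusions.

First, $(v-\ell)_+\le e^{-\ell}(e^v-1-v)$ for all real $v$ when $\ell\ge2$. Since $\mathbb E\Xi=-\mathbb EA/(2\mu)$, this gives $2\mu\,\mathbb E(\Xi-\ell)_+\le e^{-\ell}\mathbb EA$. Moreover, $\mathbb E[q\mathbf 1\{q>\ell\}\mathbf 1_{G_j(y)}]\le e^{-\ell}\mathbb Eq$. By (6), there is a variable $\zeta_{y,j}\ge0$ with mean at most $5e^{-\ell}\mathbb EC_y(T_y)$ such that

$$
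C_y(T_y)\le8\ell\lambda^{h(y)-j}+2\sum_x\sigma_x(T_x)+\zeta_{y,j}\quad\text{on }G_j(y). \tag{7}
$$

For $j=0$, this holds everywhere, because $q\le1$.

Second, $e^v-1\ge v_+-\min\{1,v_-\}$ gives

$$
\mathbb E\Xi_+\le\mathbb E\min\{1,Y/\mu\}\le\mathbb E\sigma/\mu+\mathbb E\min\{1,q\}.
$$

We also have $\mathbb E[q\mathbf 1_{G_j(y)}]\le\mathbb E\min\{1,q\}\le2\,\mathbb P(G_j(y)^c)$. By (6),

$$
\mathbb E\bigl[C_y(T_y)\mathbf 1_{G_j(y)}\bigr]\le4\,\mathbb E\sigma+8\mu\,\mathbb P(G_j(y)^c). \tag{8}
$$

**Summation.** Among the lost nodes at depths in $(i,i+\ell]$, take the topmost ones. Their subtrees are disjoint, and $D\le X_{i+\ell}+\mathbb E\sum_yC_y(T_y)$, where the sum is over these nodes.

Consider first those $y$ for which $G_\ell(y)$ fails. If $y$ is hit by $T_y$, use (7) with $j=0$; there is an incident at its parent. Otherwise, use (7) with the $j<\ell$ to which (★) applies. Each incident is used at most $d+1$ times, and each $\sigma_x(T_x)$ at most once. The expected total is at most

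$$
O(\ell)I+2\sum_{j=i+1}^HS_j+5\ell^2e^{-\ell}\mathbb EC.
$$

For the remaining nodes, sum (8) with $j=\ell$ over all value-0 nodes $y$ at one depth $s$. By optional stopping, the terms $\mathbb E\sigma$ sum to at most $S_{s+\ell}+X_{s+\ell}\le S$.

If $G_\ell(y)$ fails, then either $y$ is hit by $T_y$, or (★) gives an incident fewer than $\ell$ levels below it. The last terms of (8) therefore sum to $O(\lambda^{-\ell}V_s+I)$. Since $V_s\le\mathbb EC$, summing over the $\ell$ depths completes the proof. ∎

### B.4 Likelihood ratios

Fix a small constant $\delta_0\le1/2$. Call $(x_1,\dots,x_\ell)\in[0,d-1]^\ell$ *degenerate* if $x_j<\delta_0$ for all odd $j$, or for all even $j$. Put $\Pi=M(x_1)\cdots M(x_\ell)$.

**Lemma 5.** *There are a constant $\bar\lambda<\lambda$ and a number $\rho=O(\ell)$ with the following properties. For a degenerate sequence, all entries of $\Pi$ are $O(\bar\lambda^\ell)$. For any other sequence and any nonnegative row vector $w$, the two entries of $w\Pi$ are within a factor $\rho$ of each other, as are those of $\Pi w^\top$.*

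*Proof.* Both $M(d-1)M(0)$ and $M(0)M(d-1)$ have spectral radius $d<\lambda^2$. Continuity and entrywise monotonicity prove the first claim for small $\delta_0$.

For the second claim, assume $w\ne0$. The ratio of the entries of $wM(x_1)\cdots M(x_j)$ obeys $z_j=x_j+d/z_{j-1}$, with values in $[0,\infty]$. Hence

$$
z_j\le d+\min\{d/x_{j-1},z_{j-2}\}.
$$

Some odd $j$ has $x_j\ge\delta_0$, so $z_\ell\le d\ell+d/\delta_0$. Some even $j$ has $x_j\ge\delta_0$, so either $z_\ell\ge\delta_0$ or $z_{\ell-1}\le d\ell+d/\delta_0$. In both cases, $z_\ell=\Omega(1/\ell)$. For column vectors, $d$ times the ratio obeys the same recursion in reverse order. ∎

A *state* $\xi$ is a point in the policy's decision tree at which it issues a batch. It determines $t$, $Q_t$, and the earlier answers. For a node $v$, let $f_b(v)$ be the probability that a subtree with value $b$ agrees with the earlier answers below $v$. Let $f_*(v)$ be the probability that it agrees and its needle has not yet been queried.

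The latter probability does not depend on $b$, so $f_*\le\min\{f_0,f_1\}$. Put $\beta=f_*/f_0$, with $0/0=0$. Let $x(v)$ be the sum of $\beta$ over the siblings of $v$.

Separating the picks inside and outside the subtree of $v$ gives

$$
\mathbb P(\xi,\ \operatorname{val}(v)=b',\ t\le T_v)=w_{b'}(v)f_{b'}(v),
$$

where $w_{b'}(v)$ is the probability of the required outside event. For a child $y$ of $v$, considering each possible special child gives

$$
w(y)=\frac1d\Bigl(\prod_{z\text{ sibling of }y}f_0(z)\Bigr)\,w(v)M(x(y)). \tag{9}
$$

Call a node of depth at least $\ell$ *degenerate at $\xi$* if the numbers $x(\cdot)$ on the last $\ell$ nodes of its path form a degenerate sequence.

**Lemma 6.** *Suppose $H\ge\ell$. Then*

$$
\mathbb E\sum_{u\text{ of depth }\ell}\ \sum_{t\le T_u}c_u(t)\mathbf 1\{u\text{ is degenerate}\}\le S+e^{-\Omega(\ell)}\mathbb EC. \tag{10}
$$

*If $b=0$, then also*

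$$
\mathbb E\sum_{t\le T}c_{\mathrm{root}}(t)\mathbf 1\left\{f_1(\mathrm{root})<\frac{f_0(\mathrm{root})}{2\rho}\right\}\le3S+e^{-\Omega(\ell)}\mathbb EC. \tag{11}
$$

*Proof.* In (10), the terms $c_u-e_u$ contribute at most $S_\ell\le S$.

For the terms $e_u$, let $N_u$ be the event that the root's needle lies below $u$. On $N_u$, all siblings along the path have value 0. Since $\ell$ is even, $u$ has the root's value. By (9) and Lemma 5, these terms contribute at most

$$
O(\bar\lambda^\ell)\sum_{b'}\sum_u\mathbb E_{b'}\Bigl[\mathbf 1_{N_u}\sum_{t\le T}e_u(t)\mathbf 1\{u\text{ is degenerate}\}\Bigr].
$$

Let $s_u$ be the first round in which a sibling of the depth-1 or depth-2 ancestor of $u$ is hit. If $u$ is degenerate, one of these siblings has $\beta<1/2$. Given the state and $N_u$, we then have $s_u<t$ with probability at least $1/2$.

We may thus replace the degeneracy indicator by $2\cdot\mathbf 1\{s_u<t\}$. After restriction to $u$, the time $s_u$ is a stopping time. Since $0\le Y_u\le2\lambda^{h-\ell}$, each expectation is at most $4\lambda^{h-\ell}\mathbb P_{b'}(N_u,s_u\le T)$.

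The events $N_u$ are disjoint. The total is therefore $O(\bar\lambda^\ell\lambda^{h-\ell})$ times the probability that some node of depth 2 is hit. This probability does not depend on the root value. It is at most $\lambda^{2-h}\mathbb EC$, because the restricted policies at depth 2 have nonnegative slack. This proves (10).

For (11), consider a state counted there and a nondegenerate $u$ of depth $\ell$. By (9) and Lemma 5,

$$
\mathbb P_0(\xi,t\le T_u)\le\rho\,\mathbb P_1(\xi,t\le T_u)\le\rho f_1(\mathrm{root})\le\tfrac12\mathbb P_0(\xi).
$$

Thus, for every $u$ of depth $\ell$,

$$
\mathbb P_0(\xi)\le2\,\mathbb P_0(\xi,t>T_u)+\mathbb P_0(\xi,t\le T_u)\mathbf 1\{u\text{ is degenerate}\}.
$$

Multiply by $c_u(t)$, sum, and use $X_\ell\le S$ and (10). ∎

### B.5 Spread work creates slack

Suppose $i:=H-2\ell\ge\ell$. For a node $r$ of depth $i$, define

$$
\operatorname{spread}_r(t)=\sum_uc_u(t)-\max_uc_u(t),
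$$

where $u$ ranges over the nodes $\ell$ levels below $r$.

**Lemma 7.** *We have $\mathbb E\sum_t\sum_r\operatorname{spread}_r(t)\le O(\ell^2)S+e^{-\Omega(\ell)}\mathbb EC$.*

*Proof.* For distinct such nodes $u,u'$ below $r$, put $\nu(u,u')=c_u(t)c_{u'}(t)/c_r(t)$, with $0/0=0$. Then

$$
\sum_{u'}\nu(u,u')\le c_u(t),\qquad\sum_{u\ne u'}\nu(u,u')\ge\operatorname{spread}_r(t). \tag{12}
$$

It suffices to bound the sum of $\mathbb P(\xi)\nu(u,u')$ over states and ordered pairs. Each summation below uses the first inequality in (12).

Let $v$ be the lowest common ancestor of $u,u'$, and let $y,z$ be its children leading to them. The events $t>T_y$ and $t>T_z$ contribute at most $2X_{i+\ell}$ in total.

Write $w=w(v)$, and let $F$ be the product of $f_0$ over the children of $v$. If $v$ has value 0 and neither deadline has passed, its special child has not yet been hit. Hence the remaining probability satisfies

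$$
P:=\mathbb P(\xi,\ t\le\min\{T_y,T_z\})\le(w_0+w_1)F.
$$

Suppose first that $v$ is degenerate. Use $P\le\mathbb P(\xi,t\le T_v)$, and apply (10) to the ancestor $\ell$ levels above $v$, stopped at its deadline. Summing over the $\ell$ possible depths of $v$ gives at most $\ell S+e^{-\Omega(\ell)}\mathbb EC$.

Otherwise, Lemma 5 gives $P\le O(\ell)\min\{w_0,w_1\}F$. We may assume $F>0$. For $z$, and likewise for $y$, put

$$
f_\circ(z)=\prod_{x\text{ grandchild of }z}f_*(x).
$$

Under either value, this is the probability that the subtree agrees with $\xi$ and no grandchild has yet been hit. In particular, $f_\circ\le f_*$. There are three cases.

**Case 1: $f_1<f_0/(2\rho)$ at $y$ or at $z$.** Say this holds at $y$. We have

$$
w_1F\le\mathbb P(\xi,\ \operatorname{val}(y)=0,\ t\le T_y).
$$

Apply (11) to $y$, stopped at $T_y$, and sum over its $\ell$ possible depths. The contribution is at most $O(\ell^2)S+e^{-\Omega(\ell)}\mathbb EC$.

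**Case 2: Case 1 fails, and $f_\circ\le f_1/2$ at $y$ or at $z$.** Say this holds at $z$. If $z$ has value 1 and a grandchild has already been hit, then $t>T_u'$. Therefore

$$
\mathbb P(\xi,t>T_u')\ge\frac{w_0F}d\cdot\frac{f_1(z)-f_\circ(z)}{f_0(z)}\ge\frac{w_0F}{4d\rho}.
$$

The contribution is at most $O(\ell^2)X'_{i+\ell}=O(\ell^2)S$.

**Case 3: both earlier cases fail.** When $z$ has value 1, each grandchild $x$ takes either value $b'$ with probability at least $1/d$. Since $f_0,f_1\ge f_*$ at every grandchild,

$$
\frac1d\cdot\frac{f_{b'}(x)}{f_*(x)}\le\frac{f_1(z)}{f_\circ(z)}<2.
$$

It follows that $f_0(z)\le(2d)^{d^2}f_\circ(z)$. Thus $\beta(z)=\Omega(1)$, and similarly $\beta(y)=\Omega(1)$.

Consider the event that $\xi$ is reached with $t\le T_v$, the node $v$ has value 0 and special child $y$ or $z$, and neither $y$ nor $z$ has yet been hit. Its probability is

$$
\frac2dw_0F\beta(y)\beta(z)=\Omega(w_0F).
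$$

Swapping $y$ and $z$ pairs the outcomes in this event. If neither is hit by $T_v$, the non-special one is lost in both outcomes. Otherwise, say $z$ is hit no later than $y$. Then $y$ is lost in the outcome where $z$ is special.

So $y$ or $z$ is lost on at least half of this event. The contribution is at most $O(\ell)D$, and Lemma 4 completes the proof. ∎

### B.6 Induction over the levels

Let $\varepsilon=\gamma/\ell^3$ with $\gamma$ small, so that $d^{4\varepsilon\ell}\le2$. Identify each node with its set of leaves, and define

$$
\psi_j(Q)=\sum_{h(u)=j}|Q\cap u|^{1-\varepsilon},\qquad F_k=\mathbb E\sum_t\psi_{k\ell}(Q_t).
$$

These costs are monotone, and $\psi_{j+1}\le\psi_j\le d^\varepsilon\psi_{j+1}$. For a number $\eta=e^{-\Omega(\ell)}$ fixed below, set

$$
\alpha_k=\tfrac12d^{-\varepsilon\ell k}\quad(k\le2),\qquad\alpha_{k+1}=(1-\eta)\alpha_k\quad(k\ge2).
$$

Put $\Delta_k=F_k/\alpha_k-V_0$, where $V_0=\Lambda(\mathrm{root})\,\mathbb P(\tau_{\mathrm{root}}\le T)$.

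**Claim.** *For every $k\ge0$, every height $h\ge(k+1)\ell$, every policy, and both root values, we have $\Delta_0\ge0$ and $\Delta_j\ge\Delta_{j-1}/2$ for $1\le j\le k$.*

The cost $2|Q|$ is adequate at height 0, so Lemma 3 gives $\Delta_0\ge0$. The choice of $\alpha_1$ and $\alpha_2$ gives $\Delta_2\ge\Delta_1\ge\Delta_0$.

Assume the claim up to some $k\ge2$, and let $h\ge(k+2)\ell$. By the claim for $k-2$, the cost $c=\psi_{(k-2)\ell}/\alpha_{k-2}$ is adequate at height $h_0=(k-1)\ell$. Its slack on our tree is $S=\Delta_{k-2}$, and $H\ge3\ell$. Thus Lemma 7 applies, with $r$ at height $(k+1)\ell$ and $u$ at height $k\ell$.

Fix $r$ and a batch $Q$, and write $x_u=|Q\cap u|^{1-\varepsilon}$. Assign weight $\theta_u=1-e^{-\ell}$ to one largest $x_u$, and weight $(ed)^{-\ell}$ to every other one. The weights sum to at most 1, so Hölder's inequality gives $|Q\cap r|^{1-\varepsilon}\ge\sum_u\theta_u^\varepsilon x_u$. Hence

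$$
\sum_ux_u-|Q\cap r|^{1-\varepsilon}\le e^{-\ell}\sum_ux_u+\varepsilon\ell\log(ed)\Bigl(\sum_ux_u-\max_ux_u\Bigr).
$$

The expression in parentheses is nondecreasing in each coordinate, and $x_u\le\alpha_{k-2}c_u(t)$ when $Q=Q_t$. Using Lemma 7 and $F_{k-2}\le2F_k$, we obtain

$$
F_k-F_{k+1}\le\eta F_k+O(\varepsilon\ell^3)\,\alpha_{k-2}\Delta_{k-2}.
$$

This fixes $\eta=e^{-\Omega(\ell)}$, independently of $k$, $h$, and $\gamma$. Divide by $\alpha_{k+1}$ and note that $\alpha_{k-2}/\alpha_{k+1}=O(1)$. For small $\gamma$,

$$
\Delta_{k+1}\ge\Delta_k-\tfrac18\Delta_{k-2}\ge\tfrac12\Delta_k,
$$

because $\Delta_{k-2}\le4\Delta_k$. This proves the claim.

Finally, take $h=n$ and $k=\max\{\lfloor n/\ell\rfloor-1,0\}$. We have $\Delta_k\ge0$, since $\Delta_0\ge0$ holds at every height. Also, $n-k\ell<2\ell$. Therefore

$$
\mathbb E\sum_t|Q_t|^{1-\varepsilon}\ge d^{-2\varepsilon\ell}\alpha_kV_0\ge\tfrac14(1-\eta)^n\lambda^n\,\mathbb P(\tau_{\mathrm{root}}\le T).
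$$

Choosing $\gamma$ small enough that also $\eta\le e^{-\gamma\ell}$ proves Lemma 2. ∎
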